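\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\e}{\epsilon}
\newcommand{\tv}[1]{\left\|#1\right\|_{TV}}

\begin{document}

\title{Secure Cascade Channel Synthesis\\ by Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure cascade channel synthesis, nodes on a line use a shared key and public messages to produce sequences that are correlated with an i.i.d.\ source at the first node. The sequences must be close in total variation to a prescribed i.i.d.\ law, even given the messages. Satpathy and Cuff found the optimal key and communication rates for finite alphabets and unrestricted local randomness. We give a short, self-contained proof of their theorem. The first node runs one rejection sampler per link and transmits the stopping times. These are nearly independent of the synthesized sequences, so a single variance bound for an average of independent terms gives both synthesis and secrecy. The proof needs no superposition soft-covering lemma, likelihood encoder or idealized code distribution. It also covers cascades of any fixed length.
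\end{abstract}

\section{Introduction}

This paper concerns channel synthesis, or strong coordination \cite{coord,DCS}: separated nodes must generate sequences whose joint distribution with a given source is close to a target in total variation. For two nodes, the required rates of communication and common randomness are due to Cuff \cite{DCS} and Bennett et al.\ \cite{reverse}. Satpathy and Cuff \cite{SC13,SC} solved the problem on a cascade, under the further demand that the messages reveal almost nothing about the sequences. Our purpose is to simplify the proof of their result \cite[Theorem 1]{SC}.

Their achievability proof runs the system backwards. It draws the key and the messages uniformly, generates all sequences, including the source, from a superposition codebook, and obtains the encoder from Bayes' rule. Two approximations are then needed. With the messages fixed, the average over keys must resemble the target. This is the soft-covering lemma of Wyner \cite{Wyner} and Han and Verd\'u \cite{HV}. With the key fixed, the average over messages must resemble the source. The terms of this second average are dependent, and it is handled by a superposition soft-covering lemma from Gohari and Anantharam \cite{GA}. Finally, the conclusions are transferred from the idealized system to the real one.

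Vellambi, Kliewer and Bloch \cite{VKB} follow the same plan on line networks without secrecy. Among general methods, random binning \cite{OSRB} also compares a real system with an idealized one. Yassaee \cite{fid} shortens the analysis of encoders of Bayes type by Jensen's inequality, though their normalizing sum over the codebook must still be estimated.

We keep the superposition codebook and change the encoder, so that the second approximation is never needed. The first node scans a list, tosses a coin for each entry, and stops at the first success. It then does the same in a sublist. The probability of a message depends on the other codewords only through the probability $\rho$ that the earlier ones were rejected. About $\rho$ we need two immediate facts: it is at most one, and its mean is at least a product of geometric tails. This lets us analyze the real system directly, with one mean and one variance.

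The tools are familiar. Rejection sampling goes back to von Neumann \cite{vN}. Harsha et al.\ \cite{HJMR} used a form of it for channel simulation; see \cite{Li} for a survey. The version with a geometric stopping time appears, with unlimited common randomness, in \cite{TY,Cao,SW}, and Cao et al.\ \cite{Cao} truncate the list as we do. Replacing unlimited shared randomness by a collection of independent samples is Newman's idea \cite{Newman}; see also \cite{HJMR,Winter}. Our variance bound is the truncated second-moment computation behind the basic soft-covering lemma \cite{DCS}. What we add, and have not seen elsewhere, is the observation that this one computation, applied to nested rejection samplers, yields secrecy and all the optimal rates together.

Our converse uses the auxiliary variables, Carath\'eodory's theorem and compactness as in \cite{SC13,SC}. It is shorter because it works with conditional entropies, which leaves one continuity estimate in place of three. Section II states the results, and Sections III and IV prove the main theorem. Only textbook facts are used without proof.

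\section{Main Result}

\subsection{Notation}

All source, output and auxiliary alphabets are finite, and logarithms are binary. We write $[t]=\{1,\ldots,\lfloor t\rfloor\}$ and $t^+=\max\{t,0\}$. The $n$-fold product of a distribution $Q$ is $Q^n$, and $\tv{P-Q}=\frac12\sum_\omega|P(\omega)-Q(\omega)|$. Subscripts are dropped when the arguments identify a distribution, as in $Q(v|x)$. A conditional distribution given a null event is an arbitrary fixed distribution. Throughout,
\[
W=(X,Y,Z),\qquad \W=\mathcal X\times\mathcal Y\times\mathcal Z,\qquad M=(M_1,M_2).
\]

\subsection{Problem-Specific Definitions}

Fix a target $Q_W=Q_XQ_{YZ|X}$. Node 1 observes $X^n\sim Q_X^n$ and sends $M_1$ to node 2. Node 2 sends $M_2$ to node 3 and outputs $Y^n$. Node 3 outputs $Z^n$. Each node knows the common randomness $K$, which we call the key, and may also randomize privately.

\begin{definition}
A \emph{code} of length $n$ and rates $(R_0,R_1,R_2)$ has $K$ uniform on $[2^{nR_0}]$, messages $M_1\in[2^{nR_1}]$ and $M_2\in[2^{nR_2}]$, and a joint distribution of the form
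\begin{equation}
P=Q_X^n\,P_K\,P_{M_1|X^nK}\,P_{M_2|M_1K}\,P_{Y^n|M_1M_2K}\,P_{Z^n|M_2K}.\label{code}
\end{equation}
Its \emph{error} is $\tv{P_{W^nM}-Q_W^nP_M}$.
\end{definition}

\begin{definition}
A rate triple is \emph{achievable} if there are codes with these rates, one for each length $n$, whose errors tend to zero. The closure of the set of achievable triples is denoted by $\C$.
\end{definition}

\subsection{Main Result}

Let $D$ be the set of distributions $P_{WUV}$ with $P_W=Q_W$ that satisfy the Markov conditions
\begin{equation}
X-(U,V)-Y,\qquad (X,Y,U)-V-Z,\label{markov}
\end{equation}
and have alphabets of sizes $|\V|\le|\W|+3$ and $|\U|\le|\W||\V|+3$. Let $D'$ consist of the members of $D$ with $H(V|U)=0$. Write $\s_D$ for the set of triples $(R_0,R_1,R_2)$ such that
\begin{equation}
R_1\ge I(X;U,V),\qquad R_2\ge I(X;V),\qquad R_0\ge I(W;U,V)\label{rates}
\end{equation}
for some member of $D$, and define $\s_{D'}$ likewise.

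\begin{theorem}[Satpathy and Cuff \cite{SC}]\label{main}
For every target $Q_{XYZ}$ on finite alphabets,
\[
\C=\s_D=\s_{D'}.
\]
\end{theorem}

Since $D'\subseteq D$, it suffices to prove $\s_D\subseteq\C$ (Section III) and $\C\subseteq\s_{D'}$ (Section IV).

\subsection{Remarks}

Here is why rejection sampling suits a secrecy problem. Suppose that $Q(v|x)\le aQ(v)$ for all $x$ and $v$. Given $X=x$, draw independent candidates from $Q_V$, and accept a candidate $v$ with probability $Q(v|x)/(aQ(v))$. Each trial succeeds with probability $1/a$, whatever $x$ is. So the probability that the source is $x$, the first success is at trial $i$, and the accepted candidate is $v$ equals
\[
Q(x,v)\cdot\frac1a\Big(1-\frac1a\Big)^{i-1}.
\]
The index identifies the sample to anyone who has the list, yet it is independent of the source and the sample. We will give each key its own list, and ask how many keys are needed for this independence to survive approximately.

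\subsection{Arbitrarily Long Cascades}

Now let there be $d\ge2$ links, with $W=(X,Y_1,\ldots,Y_d)$ and $M=(M_1,\ldots,M_d)$. Node $r+1$ receives $M_r\in[2^{nR_r}]$. From $(M_r,K)$ and private randomness it produces $Y_r^n$ and, if $r<d$, the message $M_{r+1}$. Error and achievability are defined as before.

\begin{theorem}[{cf.\ \cite[Section II-F]{SC}}]\label{long}
For fixed $d$ and finite alphabets, the closure of the set of achievable rates consists of the tuples with
\[
R_0\ge I(W;U_1),\qquad R_r\ge I(X;U_r)\quad(r\in[d])
\]
for some distribution in which $P_W=Q_W$, each $U_{r+1}$ is a function of $U_r$, and $P_{W|U_1}=P_{X|U_1}\prod_{r=1}^dP_{Y_r|U_r}$. Here $U_{d+1}$ is a constant. The region is unchanged if we require $|\U_r|\le|\W||\U_{r+1}|+r+1$ for all $r\in[d]$.
\end{theorem}

These alphabet bounds are no larger than those in \cite{SC}, so the statement given there follows. The proof is in the appendix.

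\section{Achievability Proof of Theorem 1}

\subsection{A One-Shot Bound}

We first treat a single source symbol, which will later stand for a whole block. Let $Q_{WUV}$ satisfy \eqref{markov}, so that
\begin{equation}
Q(w|u,v)=Q(x|u,v)\,Q(y|u,v)\,Q(z|v).\label{fact}
\end{equation}

\begin{lemma}\label{one}
Let $a,b,c,\ell,N$ be positive integers. Let $G$ be the set of $(w,u,v)$ in the support of $Q$ such that
\begin{equation}
\frac{Q(v|x)}{Q(v)}\le a,\qquad
\frac{Q(u|x,v)}{Q(u|v)}\le b,\qquad
\frac{Q(w|u,v)}{Q(w)}\le c.\label{good}
\end{equation}
There is a code of length one, with $K$ uniform on $[N]$, $M_1\in[\ell a]\times[\ell b]$ and $M_2\in[\ell a]$, whose error is at most $2\eta$, where
\[
\eta=Q(G^{\mathsf c})+\ell^2\sqrt{c/N}+2e^{-\ell}.
\]
\end{lemma}

The next two subsections prove the lemma.

\subsection{Construction of the Code}

A \emph{list} consists of independent $V_i\sim Q_V$ for $i\in[\ell a]$ and, given these, independent $U_{ij}\sim Q_{U|V}(\cdot|V_i)$ for $i\in[\ell a]$, $j\in[\ell b]$. Draw $N$ lists independently, one for each value of the key. The nodes use the list named by $K$. Put
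\[
\alpha(x,v)=\min\Big\{1,\frac{Q(v|x)}{a\,Q(v)}\Big\},\qquad
\beta(x,u,v)=\min\Big\{1,\frac{Q(u|x,v)}{b\,Q(u|v)}\Big\}.
\]
\begin{itemize}
\item Node 1 observes $x$ and scans $V_1,V_2,\ldots$, accepting $V_i$ with probability $\alpha(x,V_i)$ by a private coin. At the first accepted $i$ it turns to $U_{i1},U_{i2},\ldots$, accepting $U_{ij}$ with probability $\beta(x,U_{ij},V_i)$. At the first accepted $j$ it sends $M_1=(i,j)$. If either scan accepts nothing, it sends $(1,1)$.
\item Node 2 receives $(i,j)$, sends $M_2=i$, and draws $Y\sim Q_{Y|UV}(\cdot|U_{ij},V_i)$.
\item Node 3 receives $i$ and draws $Z\sim Q_{Z|V}(\cdot|V_i)$.
\end{itemize}
For each realization of the lists this is a code of the form \eqref{code}. Call its distribution $P$, and identify $M$ with the pair $(i,j)$. Below, $\E$ averages over the lists.

\subsection{Total Variation Analysis}

We compare $P_{WM}$ with the product $Q_W\gamma$, where $\gamma$ is the law of two independent geometric variables:
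\[
\gamma(i,j)=\frac1{ab}\Big(1-\frac1a\Big)^{i-1}\Big(1-\frac1b\Big)^{j-1},\qquad i,j\ge1\quad(\text{with }0^0=1).
\]

Fix $w=(x,y,z)$ and $m=(i,j)\in[\ell a]\times[\ell b]$, and consider the list of key $k$. Node 1 sends $m$ if it accepts $V_i$ and $U_{ij}$ and rejects the candidates before them. The rejections contribute the factor
\[
\rho=\prod_{i'<i}\big(1-\alpha(x,V_{i'})\big)\prod_{j'<j}\big(1-\beta(x,U_{ij'},V_i)\big)\in[0,1].
\]
For $(w,u,v)\in G$, both $\alpha$ and $\beta$ equal the ratios in their definitions, so Bayes' rule and \eqref{fact} give
\[
Q(x)\,\alpha(x,v)\,\beta(x,u,v)\,Q(y|u,v)\,Q(z|v)=\frac{Q(w|u,v)}{ab}.
\]
Therefore
\begin{equation}
P(w,m|k)\ \ge\ \xi_k:=\frac{\rho}{ab}\,Q(w|U_{ij},V_i)\,1_{\{(w,U_{ij},V_i)\in G\}}.\label{xi}
\end{equation}

Given $(U_{ij},V_i)$, the factors of $\rho$ are independent. Those in the first product have mean at least $1-1/a$, since $\sum_vQ(v)\alpha(x,v)\le1/a$. Those in the second have mean at least $1-1/b$, since $\sum_uQ(u|v)\beta(x,u,v)\le1/b$. Thus $\E[\rho\,|\,U_{ij},V_i]\ge ab\,\gamma(m)$. As $(U_{ij},V_i)\sim Q_{UV}$, we get
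\begin{equation}
\E\xi_k\ge\gamma(m)\,Q_G(w),\qquad\text{where}\quad Q_G(w)=\sum_{u,v:\,(w,u,v)\in G}Q(w,u,v).\label{mean}
\end{equation}
For the second moment, $\rho\le1$ and the last condition in \eqref{good} give
\begin{equation}
\E\xi_k^2\le\frac{c\,Q(w)}{(ab)^2}\,\E\,Q(w|U_{ij},V_i)=c\Big(\frac{Q(w)}{ab}\Big)^2.\label{second}
\end{equation}

Now $P(w,m)\ge\bar\xi:=\frac1N\sum_k\xi_k$. Different keys have independent lists, so the $\xi_k$ are i.i.d.\ and $\E|\bar\xi-\E\bar\xi|\le(\E\xi_1^2/N)^{1/2}$. By \eqref{mean} and \eqref{second},
\begin{align}
\E\big(Q(w)\gamma(m)-P(w,m)\big)^+
&\le\big(Q(w)\gamma(m)-\E\bar\xi\big)^++\E|\bar\xi-\E\bar\xi|\nonumber\\
&\le\gamma(m)\big(Q(w)-Q_G(w)\big)+\frac{Q(w)}{ab}\sqrt{\frac cN}.\label{point}
\end{align}

The total variation between two distributions is the sum of the positive parts of their difference. Summing \eqref{point} over $w$ and the $\ell^2ab$ messages gives at most $Q(G^{\mathsf c})+\ell^2\sqrt{c/N}$. The pairs outside $[\ell a]\times[\ell b]$ contribute their $\gamma$-probability, which is at most $(1-1/a)^{\ell a}+(1-1/b)^{\ell b}\le2e^{-\ell}$. Hence
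\[
\E\tv{P_{WM}-Q_W\gamma}\le\eta.
\]
Fix lists for which this distance is at most $\eta$. Taking marginals gives $\tv{P_M-\gamma}\le\eta$, so the triangle inequality gives $\tv{P_{WM}-Q_WP_M}\le2\eta$. This proves Lemma \ref{one}.\hfill$\square$

\subsection{Choice of Parameters}

Let $Q_{WUV}\in D$ and $\delta>0$, and suppose each rate exceeds its bound in \eqref{rates} by at least $3\delta$. Apply Lemma \ref{one} to $Q_{WUV}^n$ with $\ell=n$, $N=\lfloor2^{nR_0}\rfloor$ and
\[
a=\big\lceil2^{n(I(X;V)+\delta)}\big\rceil,\qquad
b=\big\lceil2^{n(I(X;U|V)+\delta)}\big\rceil,\qquad
c=\big\lceil2^{n(I(W;U,V)+\delta)}\big\rceil.
\]
For large $n$ the messages fit, because $na\le2^{nR_2}$ and $n^2ab\le2^{nR_1}$. Under $Q^n$, the logarithms of the three ratios in \eqref{good} are sums of $n$ i.i.d.\ terms with respective means $I(X;V)$, $I(X;U|V)$ and $I(W;U,V)$. So $Q^n(G^{\mathsf c})\to0$ by the weak law of large numbers. The rest of $\eta$ is $O(n^22^{-n\delta})+2e^{-n}$. The triple is therefore achievable. Since $\delta$ is arbitrary and $\C$ is closed, $\s_D\subseteq\C$.

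\subsection{Comment on Achievability}

We never showed that an individual list covers the source distribution, and we never computed a covariance between codewords of the same list. The only concentration is over keys, and the layers of the codebook enter only through the mean of $\rho$. This is why the superposition lemma drops out. The price is that the messages are roughly geometric instead of uniform, and their alphabets grow by a factor polynomial in $n$. Neither affects the theorem.

\section{Converse Proof of Theorem 1}

Let $(R_0,R_1,R_2)\in\C$. By a diagonal choice, there is a sequence of codes with lengths $n\to\infty$, errors $\e\to0$ and rates tending to $(R_0,R_1,R_2)$. All limits below are along this sequence. Let $h_X$ and $h_W$ be the entropies of $Q_X$ and $Q_W$.

\subsection{Entropy Bounds}

The error equals $\sum_mP(m)\tv{P_{W^n|M=m}-Q_W^n}$. A maximal coupling for each $m$ therefore gives $\tilde W^n\sim Q_W^n$, independent of $M$, with $\Pr(\tilde W^n\ne W^n)=\e$. By Fano's inequality,
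\begin{equation}
H(W^n|M)\ge H(\tilde W^n|M)-H(\tilde W^n|W^n)\ge nh_W-1-\e n\log|\W|.\label{fano}
\end{equation}

Let $T$ be uniform on $[n]$ and independent of everything else, and put
\[
V=(M_2,K,T),\qquad U=(M_1,M_2,K,T).
\]
Subadditivity of entropy and the inequality $H(A|B,C)\ge H(A|B)-H(C)$ give
\begin{alignat}{3}
nH(X_T|V)&\ge H(X^n|M_2,K)&&\ge H(X^n|K)-H(M_2)&&\ge n(h_X-R_2-o(1)),\label{c2}\\
nH(X_T|U)&\ge H(X^n|M_1,K)&&\ge H(X^n|K)-H(M_1)&&\ge n(h_X-R_1-o(1)),\label{c1}\\
nH(W_T|U)&\ge H(W^n|M,K)&&\ge H(W^n|M)-H(K)&&\ge n(h_W-R_0-o(1)).\label{c0}
\end{alignat}
The first step of \eqref{c1} also uses the chain $X^n-(M_1,K)-M_2$, and the last step of \eqref{c0} uses \eqref{fano}. Moreover $P_{W_T}\to Q_W$, since each $P_{W_t}$ is within $\e$ of $Q_W$. From now on we drop the subscript $T$.

By \eqref{code}, the three sequences are independent given $(M,K)$, and the conditional law of $Z^n$ depends only on $(M_2,K)$. Hence, for a function $f$,
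\begin{equation}
P(w,u,v)=P(u)\,1_{\{v=f(u)\}}\,P(x|u)\,P(y|u)\,P(z|v).\label{nested}
\end{equation}
Every distribution of this form satisfies
\begin{equation}
H(V|U)=I(X;Y|U,V)=I(X,Y,U;Z|V)=0.\label{zero}
\end{equation}

\subsection{Cardinality Bounds}

We shrink the alphabets while preserving $P_W$, $H(X|V)$, $H(X|U)$ and $H(W|U)$. Carath\'eodory's theorem says that a convex combination of points in an affine space of dimension $q$ is a convex combination of at most $q+1$ of them.

First apply it to the $P_V$-average of the points
\[
\big(P_{W|V=v},\ H(X|V=v),\ H(X|U,V=v),\ H(W|U,V=v)\big),
\]
for which $q=|\W|+2$. Keeping $P_{WU|V}$ fixed, we may thus replace $P_V$ by a distribution on at most $|\W|+3$ symbols. Discard the other symbols of $\V$. Then apply the theorem to the new $P_U$-average of the points
\[
\big(P_{WV|U=u},\ H(X|U=u),\ H(W|U=u)\big),
\]
for which $q=|\W||\V|+1$. Keeping $P_{WV|U}$ fixed, we may replace $P_U$ by a distribution on at most $|\W||\V|+2$ symbols. This preserves $P_{WV}$, and with it $H(X|V)$. Each step changes only the factor $P(u)$ in \eqref{nested}, so \eqref{zero} still holds.

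\subsection{Passage to the Limit}

After relabeling and adding unused symbols, all the reduced distributions live on the same alphabets, with $|\V|=|\W|+3$ and $|\U|=|\W||\V|+2$. Take a convergent subsequence. Its limit has marginal $Q_W$ and satisfies \eqref{zero} by continuity of entropy, so it belongs to $D'$. By \eqref{c2}--\eqref{c0} and continuity, it also satisfies
\[
R_2\ge h_X-H(X|V),\qquad R_1\ge h_X-H(X|U),\qquad R_0\ge h_W-H(W|U).
\]
Since $V$ is a function of $U$, these are the inequalities \eqref{rates}. Thus $\C\subseteq\s_{D'}$, and Theorem \ref{main} is proved.\hfill$\square$

\section{Summary}

The stopping time of a rejection sampler identifies a sample to those who know the list and says almost nothing to those who do not. In the secure cascade, the lengths of the lists set the communication rates, and the number of lists sets the key rate. One variance bound shows how many lists suffice. Together with three entropy inequalities and a reduction of the alphabets, this gives the full region of Satpathy and Cuff.

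\section*{Appendix}

\emph{Proof of Theorem \ref{long} (Arbitrarily Long Cascades).}

\emph{Achievability:} Let $Q$ be a distribution as in the theorem, with any finite auxiliary alphabets. A list is now a tree of depth $d$ whose root carries the constant $U_{d+1}$. For $r=d,\ldots,1$, each vertex labeled $u_{r+1}$ has $\ell a_r$ children, with labels drawn independently from $Q(u_r|u_{r+1})$. Each of the $N$ keys has an independent tree.

Node 1 descends from the root, always moving to the first accepted child. It accepts a child with probability $\min\{1,\lambda_r/a_r\}$, where
\[
\lambda_r=\frac{Q(u_r|x,u_{r+1})}{Q(u_r|u_{r+1})}.
\]
Let $i_d,\ldots,i_1$ be the chosen indices, all set to $1$ if some scan fails. The message on link $r$ is $M_r=(i_r,\ldots,i_d)$. From it and the key, node $r+1$ finds the label $u_r$ and draws $Y_r\sim Q_{Y_r|U_r}(\cdot|u_r)$.

Let $G$ be the part of the support of $Q$ on which $\lambda_r\le a_r$ for all $r$ and $Q(w|u_1)\le cQ(w)$. On $G$ we have $\lambda_r=Q(x|u_r)/Q(x|u_{r+1})$, so $Q(x)\prod_r\lambda_r=Q(x|u_1)$. Fix $w$ and a path $m$, with labels $U_d,\ldots,U_1$ in the tree of key $k$. Then \eqref{xi} becomes
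\[
P(w,m|k)\ge\xi_k:=\frac{\rho}{\prod_ra_r}\,Q(w|U_1)\,1_{\{(w,U_1,\ldots,U_d)\in G\}},
\]
where $\rho$ is the product of the rejection probabilities of all earlier siblings of vertices on the path. Given the labels on the path, these factors are independent, and those at level $r$ have mean at least $1-1/a_r$. So \eqref{mean}--\eqref{point} hold with $\prod_ra_r$ in place of $ab$ and with $\gamma(m)=\prod_ra_r^{-1}(1-1/a_r)^{i_r-1}$. Summing as before gives a code with error at most
\[
2\Big(Q(G^{\mathsf c})+\ell^d\sqrt{c/N}+de^{-\ell}\Big).
\]

Suppose each rate exceeds its bound by at least $(d+1)\delta$. Apply this estimate to $Q^n$ with $\ell=n$, $N=\lfloor2^{nR_0}\rfloor$, $a_r=\lceil2^{n(I(X;U_r|U_{r+1})+\delta)}\rceil$ and $c=\lceil2^{n(I(W;U_1)+\delta)}\rceil$. The messages fit for large $n$ because $\sum_{q\ge r}I(X;U_q|U_{q+1})=I(X;U_r)$. The error tends to zero as in Section III-D.

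\emph{Converse:} Put $U_r=(M_r,\ldots,M_d,K,T)$ for $r\in[d]$. Then $U_{r+1}$ is a function of $U_r$. Given $(M,K)$, the $d+1$ sequences are independent and the law of $Y_r^n$ depends only on $(M_r,\ldots,M_d,K)$, which gives the required factorization. Since $X^n-(M_r,K)-(M_{r+1},\ldots,M_d)$, the steps of \eqref{c1} give $H(X_T|U_r)\ge h_X-R_r-o(1)$. Those of \eqref{fano} and \eqref{c0} give $H(W_T|U_1)\ge h_W-R_0-o(1)$.

Drop the subscript $T$. For $r=d,\ldots,1$ in turn, apply Carath\'eodory's theorem to $P_{U_r}$, keeping the conditional law of all other variables given $U_r$. Preserve $P_{WU_{r+1}}$ and the $r+1$ numbers $H(X|U_1),\ldots,H(X|U_r),H(W|U_1)$, all of which are $P_{U_r}$-averages. This takes at most $|\W||\U_{r+1}|+r+1$ symbols. The entropies $H(X|U_q)$ with $q>r$ are determined by $P_{WU_{r+1}}$, so they are preserved too. Each step only reweights $U_1$, so the factorization and the functional relations survive. They amount to the vanishing of certain conditional mutual informations and entropies, so they also hold in the limit of a convergent subsequence. As in Section IV-C, that limit has marginal $Q_W$ and satisfies the rate inequalities.\hfill$\square$

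\begin{thebibliography}{99}

\bibitem{coord}
P.~Cuff, H.~H. Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4181--4206, 2010.

\bibitem{DCS}
P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7071--7096, 2013.

\bibitem{reverse}
C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and A.~Winter, ``The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2926--2959, 2014.

\bibitem{SC13}
S.~Satpathy and P.~Cuff, ``Secure cascade channel synthesis,'' in \emph{Proc. ISIT}, pp.~2955--2959, 2013. arXiv:1305.4314.

\bibitem{SC}
S.~Satpathy and P.~Cuff, ``Secure cascade channel synthesis,'' full version, arXiv:1506.00194, 2015.

\bibitem{Wyner}
A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp.~163--179, 1975.

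\bibitem{HV}
T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~752--772, 1993.

\bibitem{GA}
A.~Gohari and V.~Anantharam, ``Generating dependent random variables over networks,'' in \emph{Proc. ITW}, pp.~698--702, 2011.

\bibitem{VKB}
B.~N. Vellambi, J.~Kliewer, and M.~R. Bloch, ``Strong coordination over multi-hop line networks,'' arXiv:1602.09001, 2016.

\bibitem{OSRB}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp.~6760--6786, 2014.

\bibitem{fid}
M.~H. Yassaee, ``One-shot achievability via fidelity,'' in \emph{Proc. ISIT}, 2015.

\bibitem{vN}
J.~von Neumann, ``Various techniques used in connection with random digits,'' \emph{National Bureau of Standards Applied Mathematics Series}, vol.~12, pp.~36--38, 1951.

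\bibitem{HJMR}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~438--449, 2010.

\bibitem{Li}
C.~T. Li, ``Channel simulation: Theory and applications to lossy compression and differential privacy,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~21, no.~6, pp.~847--1106, 2024.

\bibitem{TY}
L.~Theis and N.~Yosri, ``Algorithms for the communication of samples,'' arXiv:2110.12805, 2021.

\bibitem{Cao}
M.~X. Cao, N.~Ramakrishnan, M.~Berta, and M.~Tomamichel, ``Channel simulation: Finite blocklengths and broadcast channels,'' arXiv:2212.11666, 2022.

\bibitem{SW}
S.~M. Sriramu and A.~B. Wagner, ``Optimal redundancy in exact channel synthesis,'' arXiv:2401.16707, 2024.

\bibitem{Newman}
I.~Newman, ``Private vs.\ common random bits in communication complexity,'' \emph{Inf. Process. Lett.}, vol.~39, no.~2, pp.~67--71, 1991.

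\bibitem{Winter}
A.~Winter, ``Compression of sources of probability distributions and density operators,'' arXiv:quant-ph/0208131, 2002.

\end{thebibliography}

\end{document}
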